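# The Largest Advantage of Adaptivity in Quantum Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

How many copies can adaptivity save in quantum hypothesis selection? We answer this question up to universal constants. In dimension $d\ge 3$, every problem solved by $N$ adaptive single-copy measurements can be solved by $\mathcal O(d^2N^2)$ non-adaptive ones, and $\mathcal O(dN^2)$ suffice when the hypotheses are disjoint. Both bounds are attained, for every $N$ above a universal constant, by problems that need only two rounds of measurements. In particular, a constant number of adaptive measurements can do the work of $\Theta(d^2)$ non-adaptive ones. For qubits the answer is $\Theta(N^2/\log N)$.

## 1 Introduction

In quantum hypothesis selection, a learner receives copies of an unknown $d$-dimensional state $\rho$ and must name a hypothesis class that contains it. A learner without quantum memory measures the copies one at a time. It can fix all the measurements beforehand, or it can choose each of them in the light of the earlier outcomes. For mixedness testing and for tomography in trace distance, the two options have the same copy complexity up to constants (Chen et al., 2022; 2023).

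Fawzi, Flammarion, Garivier and Oufkir (2023) showed that this is not a general rule. Their learner must approximate a state that is diagonal in one of $m$ known bases. Adaptive strategies need $\mathcal O(d\log(m)/\varepsilon^2)$ copies, while non-adaptive ones need $\Omega(\min\{md/\log m,\,d^2\}/\varepsilon^2)$. The ratio of these bounds reaches order $d/\log d$. More recently, Goldar et al. (2026b) found an estimation problem with adaptive complexity $\mathcal O(\log\log d)$ and non-adaptive complexity $d^{\Omega(1)}$.

These examples raise an extremal question. If a problem can be solved with $N$ adaptive measurements, how large can its non-adaptive complexity be? The answer depends on the *overlap* $L$ of the problem, which is the largest number of classes that contain a common state. Tests with a unique correct answer have $L=1$. Approximation problems usually have a large overlap.

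| Problems solvable with $N$ adaptive measurements | Largest non-adaptive complexity |
|---|---|
| Disjoint classes, $d\ge3$ | $\Theta(dN^2)$ |
| Overlap at most $L$, $d\ge3$ | $\Theta(d\min\{L,d\}N^2)$ |
| Arbitrary classes, $d\ge 3$ | $\Theta(d^2N^2)$ |
| Any overlap, $d=2$ | $\Theta(N^2/\log N)$ |
| Disjoint classes of states $\rho\succeq \mathbb I/(\kappa d)$, $\kappa\ge4$, $d\ge d_0$ | $\Theta(dN\min\{\kappa,N\})$ |

Table 1: The results of Theorem 2.4. They hold for all $N\ge N_0$, where $N_0$ and $d_0$ are universal constants.

| Problem | Adaptive | Non-adaptive |
|---|---|---|
| Hypothesis selection (Fawzi et al., 2023) | $\mathcal O(d\log(d)/\varepsilon^2)$ | $\Omega(d^2/\varepsilon^2)$ |
| Tomography in infidelity (see Chen et al., 2023) | $\tilde{\mathcal O}(d^3/\varepsilon)$ | $\Omega(d^3/\varepsilon^2)$ |
| Equivalence of qubits in fidelity (Seyfried et al., 2026) | $\tilde{\mathcal O}(1/\varepsilon)$ | $\tilde\Omega(1/\varepsilon^2)$ |
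| Scalar estimation (Goldar et al., 2026b) | $\mathcal O(\log\log d)$ | $d^{\Omega(1)}$ |
| Two disjoint hypotheses (Prop. 4.4) | $N$ | $\Theta(dN^2)$ |
| $\Theta(d)$ overlapping hypotheses (Props. 4.6 and 4.7) | $N$ | $\Theta(d^2N^2)$ |

Table 2: Separations that hold against arbitrary non-adaptive single-copy measurements.

**Contributions** We prove the matching bounds of Table 1. They raise the ratio between non-adaptive and adaptive complexity from the $d/\log d$ of Fawzi et al. (2023) to $d^2N$, and they show that no problem has a ratio of larger order. Table 2 compares them with earlier separations.

For the upper bounds, we use random basis measurements to estimate the output distribution of an arbitrary $N$-copy strategy. That strategy may even use entangled measurements.

For the lower bounds, one part of the state names a basis and the other part has very small eigenvalues in that basis. An adaptive learner reads the name and then waits for a rare outcome. In the hardest problem, the learner must find any one block whose weight is the middle one of three possible values. The prior on these values is geometric, and we show that the likelihood of a non-adaptive experiment is almost geometric too. The middle value then never dominates the posterior, whichever block the learner selects. This is why the bound loses no logarithmic factor.

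The last row of Table 1 explains the size of the separation of Fawzi et al. Their lower bound comes from identifying a member of a family of well-conditioned states, and such a task cannot give a ratio above $\mathcal O(d)$.

**Related work** The idea of first finding a basis and then measuring in it is the mechanism of Fawzi et al. (2023). We also follow them in choosing the bases at random and controlling all measurements with a net. Goldar et al. (2026b) store the name of the useful observable in a separate marker register, as we do. Their signal register has dimension $\sqrt d$, so classical shadows solve their problem at fixed accuracy with $\mathcal O(\sqrt d)$ copies. Revealing the name only after the measurement is the setting of Ballester et al. (2008).

Small eigenvalues are a known source of quadratic gains in the accuracy parameter (Mahler et al., 2013; Chen et al., 2023; Seyfried et al., 2026). For equivalence testing in fidelity, Seyfried et al. give an adaptive bound $\tilde{\mathcal O}(\min\{d^{3/2}/\varepsilon^2,d^{9/4}/\varepsilon\})$, and Senge (2026) reports a non-adaptive bound $\Omega(d^{3/2}/\varepsilon^2)$. Our example in dimensions two and three is a variant of the qubit example of Seyfried et al., with a two-step procedure in the style of Bagan et al. (2005).

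Adaptivity also helps for moments, purity and stabilizer learning (Liu, 2026; Lee & Wadhwa, 2026; Bittel et al., 2026). Exponential gaps are known for two-copy measurements (Chen et al., 2024) and for Pauli measurements (Goldar et al., 2026a).

Our estimator is a U-statistic (Hoeffding, 1948) of classical shadows. This is the standard way to estimate multi-copy observables (Huang et al., 2020; Rath et al., 2021). We control its error over all outcomes of a measurement at once. We know of no earlier determination of the worst case as a function of $d$ and $N$.

## 2 Preliminaries

We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector and for the Schatten norm of a matrix. The letters $C$ and $c$ denote positive universal constants whose values may change from line to line. A POVM is a finite family $\{M_i\}$ of positive semi-definite matrices with sum $\mathbb I$. On the state $\rho$ it gives outcome $i$ with probability $\mathrm{tr}(M_i\rho)$.

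**Definition 2.1** (Hypothesis selection). A problem consists of sets $H_1,\dots,H_m$ of states on $\mathbb C^d$. A strategy is *$\delta$-correct* if, for every $\rho\in\bigcup_iH_i$, it outputs with probability at least $1-\delta$ an index $i$ such that $\rho\in H_i$. The *overlap* of the problem is $\max_\rho|\{i:\rho\in H_i\}|$.

Thus $\delta$ bounds the total probability of a wrong answer, as in the problem $(P)$ of Fawzi et al. (2023).

**Definition 2.2** (Strategies). An *adaptive* strategy measures each copy with a POVM on $\mathbb C^d$ that may depend on a random seed and on the earlier outcomes. It is *non-adaptive* if the POVMs depend only on the seed. It has *two rounds* if it consists of two non-adaptive batches, the second chosen after the outcomes of the first are known. An *entangled* strategy on $N$ copies is a POVM $\{M_i\}_{i\in[m]}$ on $(\mathbb C^d)^{\otimes N}$. Adaptive strategies are special cases of entangled ones.

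**Definition 2.3** (Cost of non-adaptivity). Consider the problems in dimension $d$ that have overlap at most $L$ and a $1/10$-correct adaptive strategy using $N$ copies. We let $G(d,L,N)$ be the supremum, over these problems, of the least number of copies used by a $1/3$-correct non-adaptive strategy.

**Theorem 2.4.** *There are universal constants $N_0,d_0$ such that the following hold for all $N\ge N_0$ and $L\ge1$, with universal implied constants.*

1. *For every $d\ge3$, $\;G(d,L,N)=\Theta(d\min\{L,d\}N^2)$.*
2. *$G(2,L,N)=\Theta(N^2/\log N)$.*
3. *Let $d\ge d_0$ and $\kappa\ge4$. If the supremum is restricted to disjoint classes of states $\rho\succeq\mathbb I/(\kappa d)$, it is $\Theta(dN\min\{\kappa,N\})$.*

*The upper bounds hold even if the $N$-copy strategy is entangled. The lower bounds hold even if it must have two rounds.*

The theorem also covers sequential strategies, whose cost is the worst-case expected number of copies. Indeed, we prove the lower bounds for error $2/5$, and the upper bounds add only $1/10$ to the error. By Markov's inequality, we may therefore stop a sequential strategy at $15$ times its cost on either side of the comparison.

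## 3 Removing adaptivity from an arbitrary strategy

Measure $\rho$ in a Haar-random basis and let $|v\rangle$ be the observed vector. The *classical shadow* is $Y=(d+1)|v\rangle\langle v|-\mathbb I$. It satisfies $\mathrm{tr}\,Y=1$ and $\mathrm{tr}\,Y^2=d^2+d-1$. Huang et al. (2020) show, using only the first three moments of the random basis, that
$$\mathbb EY=\rho,\qquad \mathrm{Var}\,\mathrm{tr}(BY)\le3\|B\|_2^2\quad\text{for all Hermitian }B.\tag{1}$$

---

**Algorithm 1** Non-adaptive simulation.

**Input:** an $N$-copy strategy $\{M_i\}_{i\in[m]}$, and $n\ge N$ copies of $\rho$.

1. Collect independent shadows $Y_1,\dots,Y_n$.
2. Let $\hat\Omega$ be the average of $Y_{t_1}\otimes\dots\otimes Y_{t_N}$ over all tuples of distinct indices. Set $\hat p_i=\mathrm{tr}(M_i\hat\Omega)$.
3. Let $q$ be a probability vector closest to $\hat p$, in $\ell_1$ or in $\ell_2$ as specified below.

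**Return** an index drawn from $q$.

---

### 3.1 General upper bound

Put $p_i=\mathrm{tr}(M_i\rho^{\otimes N})$ and $Z_t=Y_t-\rho$. Let $W_j$ be the average of $Z_{t_1}\otimes\dots\otimes Z_{t_j}$ over tuples of distinct indices. Expanding $Y_t=\rho+Z_t$ gives
$$\hat\Omega-\rho^{\otimes N}=\sum_{\emptyset\ne S\subseteq[N]}W_{|S|}\otimes\rho^{\otimes S^c},\tag{2}$$
where $W_{|S|}$ acts on the factors in $S$.

**Lemma 3.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. bounded centred Hermitian matrices. Fix an inner product on Hermitian matrices and extend it to tensor powers. Suppose that $\mathbb E\langle B,Z_1\rangle^2\le\nu\|B\|^2$ for all $B$. Then the $W_j$ are mutually uncorrelated, and*
$$\mathbb E\langle B,W_j\rangle^2\le\frac{\nu^j\|B\|^2}{\binom nj},\qquad \mathbb E\|W_j\|^2\le\frac{(\mathbb E\|Z_1\|^2)^j}{\binom nj}.$$

*Proof.* Write $W_j=\binom nj^{-1}\sum_{|I|=j}Z_I$, where $Z_I$ averages the tensor product over the orderings of $I$. If $I\ne I'$, some index lies in exactly one of the two sets. Integrating over that variable shows that $Z_I$ and $Z_{I'}$ are uncorrelated.

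By convexity, each of the two second moments of $Z_I$ is at most the corresponding moment of $Z_1\otimes\dots\otimes Z_j$. The covariance operator of this product is the $j$-th tensor power of that of $Z_1$. It therefore has norm at most $\nu^j$ and trace $(\mathbb E\|Z_1\|^2)^j$. $\square$

**Proposition 3.2.** *Suppose that a problem of overlap at most $L$ has a $\delta$-correct entangled strategy on $N$ copies. For every $\eta\in(0,1]$, it has a $(\delta+\eta)$-correct non-adaptive strategy using*
$$n=\left\lceil 12\,d\min\{L,d\}N^2/\eta^2\right\rceil$$
*copies.*

*Proof.* For $|S|=j$, define $M_{i,S}$ by $\mathrm{tr}(M_{i,S}X)=\mathrm{tr}(M_i(X\otimes\rho^{\otimes S^c}))$. The family $\{M_{i,S}\}_i$ is a POVM in dimension $d^j$. Both $\|M_{i,S}\|_2$ and $\|M_{i,S}\|_2^2$ are at most $\mathrm{tr}\,M_{i,S}$, so
$$\sum_i\|M_{i,S}\|_2\le d^j,\qquad\sum_i\|M_{i,S}\|_2^2\le d^j.$$
Apply the triangle inequality to (2), and then Lemma 3.1 with the Hilbert–Schmidt product and $\nu=3$. Since $\binom Nj^2/\binom nj\le(N^2/n)^j$, we obtain
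$$\mathbb E\|\hat p-p\|_1\le\sum_{j\ge1}\left(\frac{3d^2N^2}{n}\right)^{j/2},\qquad \mathbb E\|\hat p-p\|_2\le\sum_{j\ge1}\left(\frac{3dN^2}{n}\right)^{j/2}.\tag{3}$$
Let $V=\{i:\rho\in H_i\}$, so that $|V|\le L$ and $p(V)\ge1-\delta$.

If $L>d$, use $\ell_1$ in step 3. Then $p(V)-q(V)\le\frac12\|q-p\|_1\le\|\hat p-p\|_1$.

If $L\le d$, use $\ell_2$. Euclidean projection on the simplex is a contraction, so $p(V)-q(V)\le\sqrt L\,\|\hat p-p\|_2$.

In both cases, summing the geometric series in (3) gives $\mathbb E\,q(V)\ge1-\delta-\eta$. $\square$

### 3.2 Well-conditioned states and qubits

Two cases allow a better bound. The proofs use an inner product weighted by $\rho$ and are given in App. A.

**Proposition 3.3.** *Under the assumption of Prop. 3.2, there is a $(\delta+1/10)$-correct non-adaptive strategy using*

1. *$\mathcal O(\kappa dLN)$ copies, if all states in the classes satisfy $\rho\succeq\mathbb I/(\kappa d)$;*
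2. *$\mathcal O(N^2/\log N)$ copies, if $d=2$ and $N\ge N_0$.*

## 4 Optimal separations between adaptive and non-adaptive strategies

Throughout this section $N\ge N_0$ and $T=\lfloor N/2\rfloor\ge N/3$. Until Sec. 4.4 we also assume $d\ge d_0$.

### 4.1 Construction

Let $D=2\lfloor d/4\rfloor$, so that $d/4\le D\le d/2$ and $D\ge32$. Fix a level $\xi\in[1/N,1/2]$ and a number of blocks $1\le m\le D/2$. Set
$$r=\lfloor D/(2m)\rfloor\ge D/(4m).$$
Choose mutually orthogonal projectors $\Pi,P_1,\dots,P_m$ on $\mathbb C^D$, where $\Pi$ has rank $D/2$ and each $P_j$ has rank $r$. Define
$$\sigma=(1-\xi)\frac{2\Pi}{D}+\xi\frac{\mathbb I}{D},\qquad A_j=\frac{P_j}{r}-\sigma.$$
For a unit vector $w$, put
$$s(w)=D\langle w|\sigma|w\rangle,\qquad g_j(w)=D\langle w|A_j|w\rangle,\qquad f_j=\frac{g_j^2}{s},\qquad h_j=\frac{g_j^4}{s^3}.$$

A finitely supported distribution $\mu$ on unit vectors is *isotropic* if $\mathbb E_{v\sim\mu}|v\rangle\langle v|=\mathbb I/D$. Equivalently, $\{D\mu(v)|v\rangle\langle v|\}_v$ is a POVM. The first lemma gives polynomially many bases against which every such POVM behaves like a random one.

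**Lemma 4.1.** *There are universal constants $C_0$ and $a\in\mathbb N$ with the following property. For every $K\ge(dN)^a$ there are unitaries $U_1,\dots,U_K$ on $\mathbb C^D$ and a number $\bar f\le C_0/r$ such that, for every isotropic $\mu$ and every $j\in[m]$,*
$$\mathbb E_k\big(F_j(k)-\bar f\big)^2\le\frac{C_0}{Dr^2},\qquad\mathbb E_k\,\mathbb E_{v\sim\mu}h_j(U_kv)\le\frac{C_0}{r^2}.$$
*Here $k$ is uniform in $[K]$ and $F_j(k)=\mathbb E_{v\sim\mu}f_j(U_kv)$.*

The second lemma stores the index $k$, which we call the *key*, in the remaining dimensions.

**Lemma 4.2.** *For some $K$ with $(dN)^a\le K\le(dN)^{4a}$, there are distinct diagonal states $\tau_1,\dots,\tau_K\succeq\mathbb I/(2d)$ on $\mathbb C^{d-D}$ with the following property. Whatever the state $\omega$ on $\mathbb C^D$, measuring $T$ copies of $\frac12\tau_k\oplus\frac12\omega$ in the canonical basis recovers $k$ with probability at least $0.99$.*

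Both lemmas are proved in App. B. All our hard states have the form
$$\rho_k(\omega)=\tfrac12\tau_k\oplus\tfrac12U_k^\dagger\omega U_k.$$
We may tell a non-adaptive learner the key once its measurements are fixed.

**Lemma 4.3.** *On the states $\rho_k(\omega)$, every non-adaptive strategy using $n$ copies is equivalent to a mixture, independent of $(k,\omega)$, of experiments of the following kind. Isotropic distributions $\mu_1,\dots,\mu_n$ are fixed. Independent vectors $v_t$ are observed, with*
$$\mathbb P(v_t=v)=\mu_t(v)\,D\langle U_kv|\omega|U_kv\rangle.$$
*The output is a deterministic function of $(k,v_1,\dots,v_n)$.*

*Proof.* Fix the seed. Since $\rho_k(\omega)$ is block diagonal, the outcome of a POVM is an equal mixture of the outcomes of its compressions to the two summands. The first of these can be sampled from the knowledge of $k$.

For the second, split each compressed element into rank-one pieces $D\mu_t(v)|v\rangle\langle v|$, choosing phases so that different pieces have different vectors. The observed vector then determines the original outcome. Finally, fix the auxiliary randomness of this simulation, which is independent of $(k,\omega)$. $\square$

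In the lower bounds we put a prior on $(k,\omega)$ and fix an experiment whose average error is at most that of the mixture. We apply Lemma 4.1 to the isotropic distribution $\mu=\frac1n\sum_t\mu_t$.

### 4.2 Two hypotheses

Take a single block, so that $r=D/2$, and let $\gamma=400\sqrt{\xi/N}\le1/2$. Consider the disjoint classes
$$H_1=\{\rho_k(\sigma)\}_{k\in[K]},\qquad H_2=\{\rho_k(\sigma+\gamma A_1)\}_{k\in[K]}.$$
Since $\sigma+\gamma A_1=(1-\gamma)\sigma+\gamma P_1/r$, all their members are states, and they satisfy $\rho\succeq\frac{\xi}{2d}\mathbb I$.

**Proposition 4.4.** *This problem has a $1/10$-correct two-round strategy using $N$ copies. Every $2/5$-correct non-adaptive strategy needs $\Omega(dN/\xi)$ copies.*

*Proof.* Use $T$ copies to find $k$, and measure the projector $0\oplus U_k^\dagger P_1U_k$ on $T$ further copies. It accepts with probability $\xi/4$ under $H_1$ and $\xi/4+\Delta$ under $H_2$, where
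$$\Delta=\tfrac\gamma2(1-\xi/2)\ge150\sqrt{\xi/N}.$$
Compare the observed frequency with the midpoint. By Chebyshev's inequality and $\xi N\ge1$, this comparison errs with probability at most
$$\frac{\xi+4\Delta}{T\Delta^2}\le\frac3{150^2}+\frac{12}{150}<0.09.$$
The total error is below $1/10$.

For the lower bound, let the key and the hypothesis be uniform, and apply Lemma 4.3. Let $Q_1,Q_2$ be the laws of $(k,v_1,\dots,v_n)$ under the two hypotheses. Given $k$, the observations are independent. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence and using Lemma 4.1, we get
$$\mathrm{KL}(Q_2\|Q_1)\le n\gamma^2\,\mathbb E_kF_1(k)\le Cn\gamma^2/D.$$
An error of at most $2/5$ forces $\mathrm{TV}(Q_1,Q_2)\ge1/5$. Pinsker's inequality then gives $n\ge cD/\gamma^2=\Omega(dN/\xi)$. $\square$

For $N=N_0$, we obtain two lists of $K$ states that can be distinguished with $\mathcal O(1)$ adaptive measurements but need $K^{\Omega(1)}$ non-adaptive ones. This is a separation of the kind conjectured in the conclusion of Fawzi et al. (2023).

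### 4.3 Overlapping hypotheses

We now use $m$ blocks, with the parameters
$$\xi=\frac1N,\qquad\lambda=\frac1{200},\qquad\gamma=\frac{60}{\lambda N}\le\frac14,\qquad\theta=\frac\gamma m.$$
For $z\in\{0,1,2\}^m$, write $|z|=\sum_jz_j$ and
$$\omega_z=\sigma+\theta\sum_jz_jA_j=(1-\theta|z|)\,\sigma+\theta\sum_jz_j\frac{P_j}r.$$
As $\theta|z|\le1/2$, this is a state and $\omega_z\succeq\sigma/2$. The map $(k,z)\mapsto\rho_k(\omega_z)$ is injective.

Call $z$ *typical* if at least $\lambda m/2$ of its entries equal $1$ and at most $2\lambda^2m$ equal $2$. Let $\pi$ be the product distribution with $\pi(z)\propto\lambda^{|z|}$. An entry equals $1$ with probability greater than $\lambda/2$, and equals $2$ with probability less than $\lambda^2$. By the law of large numbers, there is a universal $m_0$ such that $z\sim\pi$ is typical with probability at least $0.99$ whenever $m\ge m_0$. We take $d_0$ large enough that $D/2\ge m_0$.

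**Definition 4.5** (Block selection). For $m_0\le m\le D/2$, the classes are
$$H_j=\{\rho_k(\omega_z):k\in[K],\ z\text{ typical},\ z_j=1\},\qquad j\in[m].$$
In words, the learner must find one index $j$ with $z_j=1$.

#### 4.3.1 Adaptive strategies

**Proposition 4.6.** *Block selection has a $1/10$-correct two-round strategy using $N$ copies.*

*Proof.* Use $T$ copies to find $k$. Measure $T$ further copies with the projectors $0\oplus U_k^\dagger P_jU_k$, $j\in[m]$, and the complement of their sum. Return the first block observed.

Block $j$ has probability $\frac12\big(\theta z_j+(1-\theta|z|)\xi r/D\big)$. For typical $z$, the correct blocks have total probability at least $\lambda\gamma/4=15/N$. The other blocks have total probability at most $2\lambda^2\gamma+\xi/4=0.85/N$. The error is therefore at most
$$0.01+e^{-15T/N}+\frac{0.85}{15}<\frac1{10}.\qquad\square$$

#### 4.3.2 Non-adaptive strategies

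**Proposition 4.7.** *Every $2/5$-correct non-adaptive strategy for block selection needs $\Omega(dmN^2)$ copies.*

*Proof.* Draw $k$ uniformly and $z\sim\pi$, without conditioning on typicality. By Lemma 4.3, we may fix an experiment whose output $J=J(k,\mathbf v)$ satisfies
$$p:=\mathbb P(z_J=1)\ge0.6\cdot0.99>0.59.$$
Write $\ell_z=s+\theta\sum_jz_jg_j$, so that $\ell_z\ge s/2>0$. The joint law is
$$Q(k,z,\mathbf v)=\frac{\pi(z)}K\prod_{t=1}^n\mu_t(v_t)\,\ell_z(U_kv_t).$$
Define
$$x_{t,j}=\frac{\theta g_j(U_kv_t)}{\ell_z(U_kv_t)},\qquad S_j=\sum_{t=1}^nx_{t,j}^2,\qquad\beta=\mathbb P\Big(\max_jS_j>\tfrac12\Big).$$

*Step 1: success forces $\beta$ to be large.* Take a triple $(k,z,\mathbf v)$ with $z_J=1$ and $S_J\le1/2$. Let $z^-$ and $z^+$ be obtained by changing $z_J$ to $0$ and to $2$. We have $\pi(z^-)\pi(z^+)=\pi(z)^2$, and the $t$-th likelihood factor is multiplied by $1\pm x_{t,J}$. Hence
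$$Q(k,z^-,\mathbf v)\,Q(k,z^+,\mathbf v)=Q(k,z,\mathbf v)^2\prod_t(1-x_{t,J}^2)\ge\tfrac12Q(k,z,\mathbf v)^2.$$
By the inequality of arithmetic and geometric means,
$$Q(k,z^-,\mathbf v)+Q(k,z^+,\mathbf v)\ge\sqrt2\,Q(k,z,\mathbf v).$$
The output $J$ depends only on $(k,\mathbf v)$. So both new triples are failures, and different original triples give different new ones. Summing yields $1-p\ge\sqrt2\,(p-\beta)$. Thus $p\le0.42+\beta$, and
$$\beta\ge0.17.\tag{4}$$

*Step 2: few copies force $\beta$ to be small.* Given $(k,z)$, the terms of $S_j$ are independent. Using $\ell_z\ge s/2$ in their first and second moments, we find
$$\mathbb E[S_j\mid k,z]\le2n\theta^2F_j(k),\qquad\mathrm{Var}(S_j\mid k,z)\le8n\theta^4\,\mathbb E_{v\sim\mu}h_j(U_kv).$$
Put $u=n\theta^2/r$ and suppose that $u\le1/(16C_0)$. Then $2n\theta^2\bar f\le1/8$. So the event $S_j>1/2$ implies
$$2n\theta^2\,|F_j(k)-\bar f|>\tfrac18\qquad\text{or}\qquad S_j-\mathbb E[S_j\mid k,z]>\tfrac14.$$
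Chebyshev's inequality and Lemma 4.1 give
$$\mathbb P\big(S_j>\tfrac12\big)\le\frac{256\,C_0u^2}{D}+\frac{128\,C_0u\,\theta^2}{r}.$$
Since $m\le D$ and $m\theta^2/r\le1$, a union bound gives $\beta\le256C_0u^2+128C_0u$.

Together with (4), this shows that $u\ge c$. We conclude that
$$n\ge\frac{c\,r}{\theta^2}\ge\frac{c\,Dm}{4\gamma^2}=\Omega(dmN^2).\qquad\square$$

### 4.4 Small dimensions and proof of the theorem

In small dimensions there is no room for the key, and the state itself must indicate the basis. The next result is proved in App. C.

**Proposition 4.8.** *For $d\in\{2,3\}$, there are two disjoint classes that admit a $1/10$-correct two-round strategy on $N$ copies, and for which every $2/5$-correct non-adaptive strategy needs $\Omega(N^2/\log N)$ copies if $d=2$ and $\Omega(N^2)$ copies if $d=3$.*

*Proof of Theorem 2.4.* The upper bounds follow from Prop. 3.2 with $\eta=1/10$ and from Prop. 3.3.

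For the lower bound in part 1 there are three cases.

- If $d\ge d_0$ and $L\ge m_0$, use Props. 4.6 and 4.7 with $m=\min\{L,D/2\}$. The overlap is at most $m\le L$.
- If $d\ge d_0$ and $L<m_0$, use Prop. 4.4 with $\xi=1/N$.
- If $3\le d<d_0$, embed the three-dimensional problem of Prop. 4.8 in $\mathbb C^d$. The extra dimensions do not help, since every POVM can be compressed to $\mathbb C^3$.

The lower bound in part 2 is Prop. 4.8. For part 3, use Prop. 4.4 with $\xi=\max\{2/\kappa,1/N\}$. $\square$

## 5 Conclusion

We have determined, up to constants and in every dimension, the largest advantage of adaptive over non-adaptive single-copy measurements in hypothesis selection. Two rounds attain it, and neither further rounds nor entangled measurements enlarge this worst case.

The results concern copy complexity only. Algorithm 1 is not computationally efficient, the bases of Lemma 4.1 are not explicit, and the constants $N_0$ and $d_0$ are large. It remains open whether a standard testing or learning task attains the bounds in high dimension.

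## A Proof of Proposition 3.3

### A.1 A weighted analysis of Algorithm 1

For $\rho\succ0$, we use the inner product of the quantum $\chi^2$ divergence (Temme et al., 2010),
$$\langle X,X'\rangle_\rho=\mathrm{tr}(X\rho^{-1/2}X'\rho^{-1/2}).$$
Since $\langle\rho,X\rangle_\rho=\mathrm{tr}\,X$, the state $\rho$ is a unit vector whose orthogonal complement is the space of traceless Hermitian matrices.

**Lemma A.1.** *Run step 2 of Algorithm 1 on any i.i.d. bounded Hermitian matrices $Y_t$ of trace one and mean $\rho\succ0$.*

1. *If $\mathbb E\langle B,Z_1\rangle_\rho^2\le\nu\|B\|_\rho^2$ for all $B$, and $n\ge\nu N$, then $\mathbb E\|\hat p-p\|_2^2\le\nu N/n$.*
2. *If $\mathbb E\|Z_1\|_\rho^2\le\nu$ and $n\ge2\nu N$, then $\mathbb E\|\hat p-p\|_1^2\le2\nu N/n$.*

*Proof.* For signs $\epsilon_i=\pm1$, let $A=\sum_i\epsilon_iM_i$, so that $\|A\|_\infty\le1$. Put $\Omega=\rho^{\otimes N}$ and $B=\Omega^{1/2}A\Omega^{1/2}$. Then
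$$\sum_i\epsilon_i(\hat p_i-p_i)=\langle B,\hat\Omega-\Omega\rangle_\rho,\qquad\|B\|_\rho^2=\mathrm{tr}(A\Omega^{1/2}A\Omega^{1/2})\le\mathrm{tr}(\Omega A^2)\le1.\tag{5}$$
Decompose $B$ orthogonally as $\sum_SB_S\otimes\rho^{\otimes S^c}$, where $B_S$ lies in a tensor power of the traceless matrices. By (2), the inner product in (5) equals $\sum_{j\ge1}\langle\sum_{|S|=j}B_S,W_j\rangle_\rho$. By Lemma 3.1 and the Cauchy–Schwarz inequality, its second moment is at most
$$\sum_{j\ge1}\nu^j\frac{\binom Nj}{\binom nj}\sum_{|S|=j}\|B_S\|_\rho^2\le\frac{\nu N}n.$$
Averaging over uniform signs proves part 1.

Maximizing over the signs in (5) gives $\|\hat p-p\|_1\le\|\hat\Omega-\Omega\|_\rho$. The terms of (2) are orthogonal. Under the assumption of part 2, Lemma 3.1 therefore gives
$$\mathbb E\|\hat\Omega-\Omega\|_\rho^2=\sum_{j\ge1}\binom Nj\mathbb E\|W_j\|_\rho^2\le\sum_{j\ge1}\Big(\frac{\nu N}n\Big)^j\le\frac{2\nu N}n.\qquad\square$$

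### A.2 Well-conditioned states

If $\rho\succeq\mathbb I/(\kappa d)$, then (1) gives
$$\mathbb E\langle B,Z_1\rangle_\rho^2\le3\|\rho^{-1/2}B\rho^{-1/2}\|_2^2\le3\kappa d\,\|\rho^{-1/4}B\rho^{-1/4}\|_2^2=3\kappa d\,\|B\|_\rho^2.$$
Take $n=\lceil300\kappa dLN\rceil$. Part 1 of Lemma A.1 gives $\sqrt L\,\mathbb E\|\hat p-p\|_2\le1/10$. We conclude as in Prop. 3.2, using $\ell_2$ in step 3. $\square$

### A.3 Qubits

All measurements are again in Haar-random bases. Only the classical processing changes.

For $y\in\mathbb R^3$, let $X(y)=y_1\sigma_x+y_2\sigma_y+y_3\sigma_z$, and write $\rho=(\mathbb I+X(b))/2$. The Bloch vector $x$ of an outcome has density $1+b\cdot x$ with respect to the uniform distribution on the sphere. In particular $\mathbb E[3x]=b$.

*Estimating the direction.* Let $\hat b$ be the average of $3x$ over the first $N$ outcomes. With probability at least $0.99$ we have $|\hat b-b|^2\le900/N$. We condition on such a value of $\hat b$.

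Let $e$ and $e_0$ be the directions of $\hat b$ and $b$, chosen arbitrarily for a zero vector. Put $\epsilon=1-|b|+1/N$ and $\alpha=1-b\cdot e\in[0,2]$. Then
$$|e-e_0|^2\le C\epsilon,\qquad\alpha=1-|b|+\tfrac12|b|\,|e-e_0|^2\le C\epsilon.\tag{6}$$
The first bound is trivial if $|b|\le1/2$. Otherwise it follows from $|e-e_0|\le2|\hat b-b|/|b|$.

*A modified shadow.* For a fresh outcome $x$, the variable $u=1+e\cdot x$ has density $\frac12(\alpha+(1-\alpha)u)\le\frac12(\alpha+u)$ on $[0,2]$. Set $\zeta=N^{-1/4}$ and
$$\psi(u)=\frac1\Lambda\left(\frac{\mathbf 1_{u\ge\zeta}}u-1+\frac\zeta2\right),\qquad\Lambda=\frac12\log\frac2\zeta-1+\frac\zeta2=\Theta(\log N).$$
We have $\int_0^2u\psi(u)\,du=0$ and $\frac12\int_0^2\psi(u)\,du=1$. Therefore
$$\mathbb E\psi(u)=\alpha,\qquad\mathbb E\psi(u)^2\le\frac1{\Lambda^2}\left(\frac\alpha{2\zeta}+\frac12\log\frac2\zeta+1\right)\le C\left(\frac1{\log N}+\epsilon N^{1/4}\right).$$
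It follows that the vector
$$y=3\big(x-(e\cdot x)e\big)+(1-\psi(u))\,e$$
has mean $b$, and that $\mathbb E|y-b|^2\le9+\mathbb E\psi^2\le CN^{1/4}$. By (6),
$$\mathbb E\big((y-b)\cdot e_0\big)^2\le2\,\mathbb E\psi^2+2|e-e_0|^2\,\mathbb E|y-b|^2\le C\left(\frac1{\log N}+\epsilon N^{1/4}\right).$$

*The simulation.* Use $Y=\frac12\big(\mathbb I+(1-\frac1{10N})X(y)\big)$ in place of the shadow. Its mean $\rho'$ satisfies $\frac12\|\rho'^{\otimes N}-\rho^{\otimes N}\|_1\le1/20$. The eigenbasis of $\rho'$ lies along $e_0$, and its two eigenvalues are at least $1/2$ and $\epsilon/40$. Computing in that basis and using $\epsilon\ge1/N$, we get
$$\mathbb E\|Y-\rho'\|_{\rho'}^2\le C\left(\frac{\mathbb E((y-b)\cdot e_0)^2}{\epsilon}+\frac{\mathbb E|y-b|^2}{\sqrt\epsilon}\right)\le C\left(\frac N{\log N}+N^{3/4}\right)\le\frac{CN}{\log N}.$$
By part 2 of Lemma A.1, $\mathcal O(N^2/\log N)$ outcomes suffice to estimate the output distribution on $\rho'^{\otimes N}$ with expected $\ell_1$ error at most $0.04$. Using $\ell_1$ in step 3, the total error is at most $\delta+0.01+0.05+0.04$. $\square$

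## B Proofs for the construction

### B.1 Proof of Lemma 4.1

We first prove the bounds for a Haar-random unitary and then pass to a finite sample. We omit the index $j$.

*Moments.* Let $w$ be a uniform unit vector. The matrix $A$ is traceless, and
$$\|A\|_2^2\le\frac1r+\|\sigma\|_2^2\le\frac2r,\qquad\|\sigma\|_\infty\le\frac2D,\qquad s(w)\ge\|\Pi w\|_2^2.$$
Put $q(w)=D\langle w|A^2|w\rangle$. Lemma D.1 gives
$$\mathbb Eg^8\le C/r^4,\qquad\mathbb Eq^3\le C/r^3,\qquad\mathbb Es^{-8}\le C.$$
By Hölder's inequality,
$$\bar f:=\mathbb Ef\le C/r,\qquad\mathbb Eh\le C/r^2.\tag{7}$$
By symmetry, $\bar f$ does not depend on $j$.

Extend $f=g^2/s$ by the same formula to $\mathbb C^D\setminus\{0\}$, viewed as a subset of $\mathbb R^{2D}$. On the sphere, $\|\nabla g\|_2^2=4Dq$ and $\|\nabla s\|_2\le4$. Hence
$$\|\nabla f\|_2^2\le\frac{32Dg^2q}{s^2}+\frac{32g^4}{s^4}.$$
Apply Hölder's inequality with exponents $(3,3,3)$ to the first term and $(2,2)$ to the second. This gives $\mathbb E\|\nabla f\|_2^2\le CD/r^2$.

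*Variance over the unitary.* Let $\mu$ be isotropic and set $F(U)=\mathbb E_{v\sim\mu}f(Uv)$. For any matrix $X$, isotropy gives $\mathbb E_\mu\|Xv\|_2^2=\|X\|_2^2/D$. The derivative of $F$ in the direction $X$ therefore satisfies
$$\big|\mathbb E_\mu\,\mathrm{Re}\langle\nabla f(Uv)|Xv\rangle\big|\le\big(\mathbb E_\mu\|\nabla f(Uv)\|_2^2\big)^{1/2}\,\frac{\|X\|_2}{\sqrt D}.$$
For Haar-random $U$, the mean of $F(U)$ is $\bar f$, and Theorem D.2 gives
$$\mathbb E_U\big(F(U)-\bar f\big)^2\le\frac6{D^2}\,\mathbb E\|\nabla f(w)\|_2^2\le\frac C{Dr^2}.\tag{8}$$

*A finite sample.* Let $R=dN$. For each $j$, consider the two functions
$$\big(f_j(Uv)-\bar f\big)\big(f_j(Uv')-\bar f\big)\qquad\text{and}\qquad h_j(Uv),$$
indexed by pairs $(v,v')$ of unit vectors. On the sphere we have $|g_j|\le D$, $\|\nabla g_j\|_2\le2D$, $s\ge1/N$ and $\|\nabla s\|_2\le4$. So there is a universal $c_1$ such that these functions are bounded by $R^{c_1}$ and are $R^{c_1}$-Lipschitz in $(v,v')$, uniformly in $U$.

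Take a net of the pairs with mesh $R^{-c_1-4}$ and size at most $\exp(CD\log R)$. Draw $U_1,\dots,U_K$ independently from the Haar measure. For one function and one point of the net, Hoeffding's inequality bounds the probability that the empirical mean differs from the Haar mean by more than $R^{-4}$. The bound is
$$2\exp\big(-KR^{-2c_1-8}/2\big).$$
If $K\ge R^a$ for a large enough universal $a$, the sum of these bounds over the $2m$ functions and the net is less than one. Hence some choice of the unitaries makes the difference at most $3R^{-4}\le1/(Dr^2)$ for all $j$, $v$ and $v'$.

Finally, integrate over $(v,v')\sim\mu\otimes\mu$. The first function becomes $(F(U)-\bar f)^2$, so (7) and (8) give the lemma. $\square$

### B.2 Proof of Lemma 4.2

Let $d'=d-D\ge d/2$, $b=4a$, $q=\lfloor(d'-1)/b\rfloor$ and $M=\lfloor N^{1/3}\rfloor$. A key is a tuple $(x_i,y_i)_{i\in[b]}$ of elements of $[q]\times[M]$. For $d_0$ and $N_0$ large enough, $q\ge d^{1/4}$ and $M\ge N^{1/4}$. The number of keys $K=(qM)^b$ is then in the required range.

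Label $bq$ of the basis vectors by $[b]\times[q]$, which leaves at least one spare vector. To define $\tau_k$, start from $\mathbb I/(2d')$ and add the weight $(1+y_i/M)/(4b)$ at $(i,x_i)$ for each $i$. These weights sum to at most $1/2$. Put the remaining mass on a spare vector.

For two different keys, the outcome probabilities of $\frac12\tau_k\oplus\frac12\omega$ differ by at least $1/(8bM)$ at some labelled vector. The key is therefore determined whenever all empirical frequencies have error less than $1/(16bM)$. The expected squared $\ell_2$ error of the frequencies is at most $1/T\le3/N$. By Markov's inequality, the failure probability is at most $768b^2M^2/N\le768b^2N^{-1/3}$. This is below $0.01$ for $N_0$ large enough. $\square$

## C Proof of Proposition 4.8

Let $d\in\{2,3\}$ and $\gamma=3000/N\le1/10$. For a unit vector $u$, set
$$\rho_{u,1}=\frac{\mathbb I-|u\rangle\langle u|}{d-1},\qquad\rho_{u,2}=(1-\gamma)\rho_{u,1}+\gamma|u\rangle\langle u|,$$
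and let $H_i=\{\rho_{u,i}\}_u$. The states of $H_1$ are singular, while those of $H_2$ satisfy $\rho\succeq\gamma\mathbb I$. So the classes are disjoint.

**Adaptive strategies** Let $\bar Y$ be the mean of $T$ shadows, so that $\mathbb E\|\bar Y-\rho\|_2^2\le11/T$. Let $\hat u$ be a unit eigenvector for the least eigenvalue of $\bar Y$. Measure the projector $|\hat u\rangle\langle\hat u|$ on $T$ further copies, and answer $H_2$ if it accepts at least $440$ times.

Under $H_2$, given $\hat u$, the count is binomial with mean at least $T\gamma\ge1000$. By Chebyshev's inequality, the error is at most $4/1000$.

Under $H_1$, put $t=1-|\langle u|\hat u\rangle|^2$. The choice of $\hat u$ gives
$$\langle\hat u|\rho|\hat u\rangle=\frac t{d-1}\le\mathrm{tr}\big((\rho-\bar Y)(|\hat u\rangle\langle\hat u|-|u\rangle\langle u|)\big)\le\sqrt{2t}\,\|\rho-\bar Y\|_2.$$
Hence $\langle\hat u|\rho|\hat u\rangle\le4\|\rho-\bar Y\|_2^2$. The expected count is at most $44$, and Markov's inequality bounds the error by $1/10$.

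**Non-adaptive strategies** Let $u$ and the hypothesis be uniform, and reveal $u$ after the measurements. Fix the seed and refine the POVMs into the form $\{d\mu_t(v)|v\rangle\langle v|\}_v$. With $x=|\langle u|v\rangle|^2$ and $\ell_i=d\langle v|\rho_{u,i}|v\rangle$, we have
$$|\ell_1-\ell_2|\le3\gamma,\qquad\ell_2=d\gamma+d\Big(\frac{1-\gamma}{d-1}-\gamma\Big)(1-x)\ge\gamma+1-x.$$
For fixed $v$, the variable $x$ has density $(d-1)(1-x)^{d-2}$ on $[0,1]$. Let $Q_i$ be the law of $(u,v_1,\dots,v_n)$ under $H_i$. As in Prop. 4.4,
$$\mathrm{KL}(Q_1\|Q_2)\le9n\gamma^2\int_0^1\frac{(d-1)(1-x)^{d-2}}{\gamma+1-x}\,dx.$$
The integral equals $\log(1+1/\gamma)$ for $d=2$ and is at most $2$ for $d=3$. Correctness forces $\mathrm{TV}(Q_1,Q_2)\ge1/5$, and Pinsker's inequality gives both bounds. $\square$

## D Technical lemmas

**Lemma D.1.** *Let $w$ be a uniform unit vector in $\mathbb C^D$ and let $p\ge1$ be an integer.*

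1. *If $B$ is Hermitian and traceless, then $|\mathbb E(D\langle w|B|w\rangle)^p|\le p!\,\|B\|_2^p$.*
2. *If $B\succeq0$, then $\mathbb E(D\langle w|B|w\rangle)^p\le p!\,(\mathrm{tr}\,B)^p$.*
3. *If $\Pi$ is a projector of rank $D/2$ and $p\le D/4$, then $\mathbb E\|\Pi w\|_2^{-2p}\le4^p$.*

*Proof.* The matrix $\mathbb E|w\rangle\langle w|^{\otimes p}$ is the normalized projector on the symmetric subspace. Therefore
$$\mathbb E\langle w|B|w\rangle^p=\frac1{D(D+1)\cdots(D+p-1)}\sum_{\pi\in\mathfrak S_p}\ \prod_{\text{cycles }c\text{ of }\pi}\mathrm{tr}\,B^{|c|}.$$
For all $l\ge1$, we have $|\mathrm{tr}\,B^l|\le\|B\|_2^l$ in the first case and $\mathrm{tr}\,B^l\le(\mathrm{tr}\,B)^l$ in the second. This proves parts 1 and 2.

The variable $\|\Pi w\|_2^2$ has the law $\mathrm{Beta}(D/2,D/2)$. Its moment of order $-p$ is $\prod_{i=1}^p\frac{D-i}{D/2-i}\le4^p$. $\square$

**Theorem D.2** (Meckes & Meckes, 2013, Theorem 15). *The Haar measure on $U(D)$, with the Hilbert–Schmidt metric, satisfies $\mathrm{Ent}(F^2)\le\frac{12}D\,\mathbb E|\nabla F|^2$ for every locally Lipschitz real function $F$. Consequently,*
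$$\mathrm{Var}\,F\le\frac6D\,\mathbb E|\nabla F|^2.$$

The variance bound follows by applying the first inequality to $1+tF$ and letting $t\to0$.
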